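\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\tloss}{\widetilde{\ell}}
\newcommand{\bloss}{\boldsymbol{\ell}}
\newcommand{\tbloss}{\widetilde{\boldsymbol{\ell}}}
\newcommand{\hy}{\widehat{y}}

\title{\bf A Pointwise Proof of the Effective Loss Range Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
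We revisit the reduction of Cesa-Bianchi and Shamir, which uses interval
estimates of the losses to make the regret of an online algorithm depend only on
the lengths of the intervals. We derive its full guarantee from a comparison of
three numbers, and find that it holds in every round and on every sample path.
We also prove the accompanying lower bound by one construction that serves for
both bandit and full information feedback. Along the way, we remove a term from
the bandit upper bound whose necessity they had left open.
\end{abstract}

\section{Introduction}

Much work in online learning asks when favorable structure in the losses leads
to smaller regret. One such structure is a small effective range, meaning that
the losses within a round are close to each other. With full information, the
regret scales with this range \cite{CMS07}. With bandit feedback it cannot
\cite{GL16}, unless the learner gets some help, such as a second observation in
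every round \cite{TS18}.

Cesa-Bianchi and Shamir \cite{CS18} considered help in the form of an interval
for each arm, announced before the round and guaranteed to contain that arm's
loss. Their main theorem is a reduction. An arbitrary algorithm is run on
transformed losses, whose size is controlled by the lengths of the intervals,
and its recommendations are overruled whenever they are clearly poor. The
theorem says that the resulting expected regret is at most that of the algorithm
on the transformed losses. For intervals of length $2\epsilon$, this gives
bandit regret of order $\epsilon\sqrt{KT\log K}$ with $K$ arms and $T$ rounds,
wherever the intervals are located.

The proof in \cite{CS18} computes the distribution of the arm actually played,
and compares weighted sums of losses under that distribution and the recommended
one. In this paper, we show that no such computation is needed. Up to a shift
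common to all arms, every recommendation satisfies
\[
\text{loss of the arm played}~\le~\text{loss reported to the algorithm}
~\le~\text{loss of the arm recommended}.
\]
So the transformation can only make the learner look worse and the comparator
look better. This is the whole argument. It involves no probability, and
therefore bounds the realized regret as well as its expectation.

We then give short proofs of the results that accompany the reduction. The
longest original proof among these is that of the lower bound, which uses two
constructions and a case distinction on the interval lengths. We replace them by
one pair of environments. For the upper bounds, a single exponential weights
calculation recovers both corollaries of \cite{CS18}, and gives a sharper bandit
bound that is within a factor $O(\sqrt{\log K})$ of the lower bound.

We fix notation in \secref{sec:setting}. \secref{sec:intervals} presents the
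reduction, its consequences, the relation to earlier work, and the lower bound.
\secref{sec:smooth} comments on the upper bounds for smooth losses, which were
withdrawn in the erratum to \cite{CS18}. The proofs of the theorems and
corollaries are in the appendices, and use no result from the bandit literature.

\section{Setting and notation}\label{sec:setting}

There are $K$ arms and $T$ rounds. An oblivious adversary fixes loss vectors
$\bloss_t=(\ell_t(1),\dots,\ell_t(K))$ for $t=1,\dots,T$. In round $t$ the
learner picks an arm $I_t$, possibly at random, incurs the loss $\ell_t(I_t)$,
and observes some feedback $f_t(\bloss_t,I_t)$. This is $\ell_t(I_t)$ in the
bandit setting and $\bloss_t$ in the full information setting. The expected
regret is
\[
\E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\min_{a=1,\dots,K}\sum_{t=1}^T\ell_t(a)~.
\]
Losses are usually normalized to $[0,1]$, but our proofs apply to any real
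losses. Logarithms are natural. Results of \cite{CS18} are numbered as in the
arXiv version containing the erratum.

\section{Interval estimates of the losses}\label{sec:intervals}

Suppose that before round $t$ the learner receives numbers $m_t(i)$ and
$\epsilon_t(i)\ge0$, also fixed by the adversary in advance, such that
$\ell_t(i)$ lies in $[m_t(i)-\epsilon_t(i),\,m_t(i)+\epsilon_t(i)]$. We call
this the interval of arm $i$.

We first recall the reduction of \cite{CS18}. Let $j_t$ be an arm whose interval
has the smallest left endpoint, and denote that interval by $[b_t,u_t]$, so that
$u_t-b_t=2\epsilon_t(j_t)$. (In \cite{CS18} ties go to the shortest interval;
any rule will do.) Arm $i$ is \emph{good} if $m_t(i)-\epsilon_t(i)\le u_t$, and
\emph{bad} otherwise. Let $G_t$ be the set of good arms, and define
\[
\pi_t(i)=\begin{cases} i&\text{if $i$ is good}\\
j_t&\text{if $i$ is bad,}\end{cases}
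\qquad\qquad
\tloss_t(i)=\begin{cases}\ell_t(i)-b_t&\text{if $i$ is good}\\
u_t-b_t&\text{if $i$ is bad.}\end{cases}
\]
Given an algorithm $\Acal$, round $t$ of the meta-algorithm has three steps:
\begin{enumerate}
\item Ask $\Acal$ for an arm $\tilde I_t$.
\item Play $I_t=\pi_t(\tilde I_t)$ and observe $f_t(\bloss_t,I_t)$.
\item Report $f_t(\tbloss_t,\tilde I_t)$ to $\Acal$.
\end{enumerate}
As in \cite{CS18}, any feedback model is allowed in which the report can be
computed from the observation and the intervals. This includes full information.
It also includes bandit feedback, since a good recommendation is actually
played, and the transformed loss of a bad one is known beforehand.

The following is \cite[Theorem~2]{CS18}, strengthened by the pointwise
inequality in \eqref{eq:pointwise}.

\begin{theorem}\label{thm:reduc}
For every round $t$ and all arms $i,a$,
\begin{equation}\label{eq:pointwise}
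\ell_t(\pi_t(i))-\ell_t(a)~\le~\tloss_t(i)-\tloss_t(a)~.
\end{equation}
If $\Acal$ draws $\tilde I_t$ from a distribution $\tilde p_t$, and $p_t$ is the
resulting distribution of $I_t$, then for every arm $a$,
\begin{equation}\label{eq:mixed}
\sum_{t=1}^T\sum_{i=1}^Kp_t(i)\ell_t(i)-\sum_{t=1}^T\ell_t(a)
~\le~\sum_{t=1}^T\sum_{i=1}^K\tilde p_t(i)\tloss_t(i)-\sum_{t=1}^T\tloss_t(a)
\end{equation}
and
\begin{equation}\label{eq:expected}
\E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\sum_{t=1}^T\ell_t(a)
~\le~\E\left[\sum_{t=1}^T\Big(\tloss_t(\tilde I_t)-\tloss_t(a)\Big)\right].
\end{equation}
Furthermore, $0\le\tloss_t(i)\le2\epsilon_t(j_t)+2\epsilon_t(i)$ if $i$ is good,
and $\tloss_t(i)=2\epsilon_t(j_t)$ if $i$ is bad.
\end{theorem}

The proof (Appendix~\ref{app:reduc}) consists of checking the chain described in
the introduction,
\begin{equation}\label{eq:chain}
\ell_t(\pi_t(i))~\le~\tloss_t(i)+b_t~\le~\ell_t(i)\qquad\text{for every arm $i$.}
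\end{equation}
By \eqref{eq:pointwise} with $i=\tilde I_t$, the realized regret of the
meta-algorithm never exceeds that of $\Acal$ on the transformed losses. Hence a
high-probability bound for $\Acal$ carries over unchanged, without the
martingale argument suggested in \cite{CS18}.

\begin{remark}
Every reduction with a pointwise guarantee arises from such a chain. Indeed, if
an arbitrary map $\pi_t$ and vector $\tbloss_t$ satisfy \eqref{eq:pointwise} for
all $i,a$, then they satisfy \eqref{eq:chain} with
$\min_a\{\ell_t(a)-\tloss_t(a)\}$ in place of $b_t$.
\end{remark}

Taking $\Acal$ to be Exp3 \cite{ACFS02} or Hedge \cite{FS97} gives
\cite[Corollaries~1 and~2]{CS18}, here with explicit constants.

\begin{corollary}\label{cor:standard}
With step size $\eta>0$, the meta-algorithm has expected regret at most
\begin{align*}
&\frac{\log K}{\eta}+4\eta\sum_{t=1}^T\Big(K\epsilon_t(j_t)^2
+\sum_{i\in G_t}\epsilon_t(i)^2\Big)&&\text{(Exp3, bandit feedback),}\\
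&\frac{\log K}{\eta}+8\eta\sum_{t=1}^T\max_i\epsilon_t(i)^2
&&\text{(Hedge, full information).}
\end{align*}
\end{corollary}

Cesa-Bianchi and Shamir ask whether the term $K\epsilon_t(j_t)^2$ can be avoided
\cite[Sec.~3.2]{CS18}. It can, with the same reduction, if $\Acal$ also uses the
left endpoints of the intervals as predictions of the losses.

\begin{corollary}\label{cor:sharp}
With bandit feedback, and with $\Acal$ the optimistic version of Exp3 described
in Appendix~\ref{app:cor}, the meta-algorithm has expected regret at most
\[
\frac{\log K}{\eta}+2\eta\sum_{t=1}^T\sum_{i\in G_t}\epsilon_t(i)^2~.
\]
\end{corollary}

Optimizing over $\eta$ turns this into
$\sqrt{8(\log K)\sum_t\sum_{i\in G_t}\epsilon_t(i)^2}$.

\subsection{Related work}

The reduction is due to Cesa-Bianchi and Shamir, and theirs is the only earlier
proof of its guarantee that we know. That proof is already elementary, and both
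halves of \eqref{eq:chain} can be found in it: the right half is their Claim~1,
and the left half is a step in the proof of their Claim~2. Our simplification is
to combine the halves before averaging. This removes the formula for $p_t$, the
splitting of sums over good and bad arms, and the regrouping of probability mass
at $j_t$, and it yields the stronger \eqref{eq:pointwise}. Viewing the
replacement of arms as a map also underlies the action remapping of Wei, Luo and
Agarwal \cite{WLA20}. Their predictions come without guaranteed intervals, and
their remapping incurs a bias term.

The algorithm in Corollary~\ref{cor:sharp} is assembled from known parts.
Optimistic updates, and loss estimates centered at a prediction, appear in
Rakhlin and Sridharan \cite{RS13}. As explained in \cite{WLA20}, the difficulty
in combining them with Exp3 comes from predictions that exceed the true loss,
which left endpoints never do. Wei and Luo \cite{WL18} handle arbitrary
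predictions with a log-barrier regularizer. Gofer and Gilboa \cite{GG20} build
lower bounds on the losses into the Exp3 estimates, in a model where these
bounds arrive after the arm is chosen.

\subsection{Lower bound}

We now consider intervals that do not change over time. The next result is
\cite[Theorem~3]{CS18}, with the universal constant made explicit.

\begin{theorem}\label{thm:lower}
Let $T,K>1$, and let $\epsilon(1),\dots,\epsilon(K)\ge0$ satisfy
$\epsilon(i)^2\ge\frac2T\sum_k\epsilon(k)^2$ whenever $\epsilon(i)>0$. Put
$m=\max_i\epsilon(i)$. For every randomized learner there are losses with
$|\ell_t(i)-m|\le\epsilon(i)$ for all $t,i$, on which the expected regret is at
least
\[
\frac1{25}\sqrt{T\sum_{i=1}^K\epsilon(i)^2}\quad\text{(bandit feedback)},
\qquad
\frac1{25}\sqrt{T\max_i\epsilon(i)^2}\quad\text{(full information)}.
\]
\end{theorem}

The losses lie in $[0,1]$ whenever $m\le1/2$. The original proof hides a better
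arm at a random position, drawn with probability proportional to
$\epsilon(i)^2$. When one interval dominates, this position is easy to guess, so
a second construction is needed. We instead keep one arm at a constant loss, and
make the random arms slightly worse than it. We then reverse the bias of one
random arm that the learner observes too rarely. Playing that arm is a mistake
in the first environment and avoiding it is a mistake in the second, whether or
not the learner knows which arm it is.

Comparing two environments in this way is a standard method; see \cite{GL16} and
\cite[Chapter~15]{LS20}. Our last step is a form of the usual proof of the
Bretagnolle--Huber inequality \cite{BH79}. What we add is the choice of
environments, which handles unequal intervals and both feedback models together.

\section{Smooth losses}\label{sec:smooth}

The second part of \cite{CS18} assumes that the loss of some unspecified arm is
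revealed after each round. Its Theorem~4 claimed the regret bound
$\frac{\log K}{\eta}+\frac\eta2\sum_t
\big(1+\bloss_t^\top L_t\bloss_t/\lambda_2(L_t)\big)$, where $L_t$ is the
Laplacian of any connected graph on the arms and $\lambda_2$ denotes the second
smallest eigenvalue. The erratum withdraws this claim.

In fact no algorithm satisfies it. By \cite[Corollary~4]{GL16}, if $n\ge2$,
$T\ge32(n-1)\log14$ and $\rho\ge0.22\sqrt{(n-1)/T}$, then every $n$-armed bandit
algorithm has worst-case expected regret at least $\sqrt{T(n-1)}/504$ on losses
in $[0,1]$ that differ by at most $\rho$ within each round. Take $n=K-1$,
$T=100K^2$ and $\rho=1/\sqrt K$. Add a $K$-th arm with constant loss $1$, and
always reveal this loss. The lower bound persists, since the revealed value is
known in advance, and a play of arm $K$ can be simulated while playing arm $1$
at no greater cost. For the complete graph,
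\[
\frac{\bloss_t^\top L_t\bloss_t}{\lambda_2(L_t)}
=\min_c\sum_{i=1}^K(\ell_t(i)-c)^2\le n\rho^2+1\le2~.
\]
With the best $\eta$ the claimed bound would be at most $\sqrt{6T\log K}$, which
is a contradiction for large $K$.

The erratum's replacement assumes that a number $a_t\le\min_i\ell_t(i)$ is
revealed after round $t$, and bounds the regret by
$\frac{\log K}{\eta}+\frac\eta2\sum_{t,i}(\ell_t(i)-a_t)^2$. This is
\lemref{lem:weights} below with $x_t=\bloss_t$ and $h_t(i)=a_t$: a prediction
common to all arms cancels from the sampling distribution, so it is not needed
until the round ends. We do not revisit the Laplacian lower bound of
\cite{CS18}, which the erratum leaves in place.

\appendix

\section{Proof of \thmref{thm:reduc}}\label{app:reduc}

If $i$ is good, the three terms of \eqref{eq:chain} are equal. If $i$ is bad,
\eqref{eq:chain} reads $\ell_t(j_t)\le u_t\le\ell_t(i)$, which holds because the
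interval of $j_t$ ends at $u_t$ and the interval of $i$ begins above it. The
left inequality at $i$ and the right inequality at $a$ give
\eqref{eq:pointwise}.

Since $I_t=\pi_t(\tilde I_t)$, averaging \eqref{eq:pointwise} over
$i\sim\tilde p_t$ and summing over $t$ gives \eqref{eq:mixed}, whose expectation
is \eqref{eq:expected}. Finally, the interval of a good arm $i$ begins in
$[b_t,u_t]$ and has length $2\epsilon_t(i)$, so
$0\le\ell_t(i)-b_t\le2\epsilon_t(j_t)+2\epsilon_t(i)$. For a bad arm,
$\tloss_t(i)=2\epsilon_t(j_t)$ by definition. \qed

\section{Proof of Corollaries~\ref{cor:standard} and~\ref{cor:sharp}}
\label{app:cor}

Let $x_t,h_t\in\mathbb{R}^K$ be losses and predictions, fixed in advance, with
$h_t$ announced before round $t$. Write $y_t=x_t-h_t$. Optimistic exponential
weights starts from $w_1(i)=1$, draws an arm $A_t$ from $q_t$, and updates its
weights, according to
\[
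q_t(i)\propto w_t(i)e^{-\eta h_t(i)},\qquad
w_{t+1}(i)=w_t(i)e^{-\eta(h_t(i)+\hy_t(i))}~.
\]
Here $\hy_t(i)=y_t(i)\mathbf{1}_{A_t=i}/q_t(i)$ with bandit feedback, and
$\hy_t=y_t$ with full information. When $h_t=0$, these algorithms are Exp3 and
Hedge. The following lemma is their usual analysis, with one added use of
Jensen's inequality.

\begin{lemma}\label{lem:weights}
If $y_t(i)\ge0$ for all $t,i$, the expected regret on $x_1,\dots,x_T$ is at most
$\frac{\log K}{\eta}+\frac\eta2\sum_t\|y_t\|^2$, where $\|\cdot\|$ is the
Euclidean norm for bandit feedback and the maximum norm for full information.
\end{lemma}

\begin{proof}
Let $W_t=\sum_iw_t(i)$. Then
\begin{align*}
\log\frac{W_{t+1}}{W_t}
&=\log\sum_iq_t(i)e^{-\eta\hy_t(i)}-\log\sum_iq_t(i)e^{\eta h_t(i)}\\
&\le-\eta\sum_iq_t(i)\big(h_t(i)+\hy_t(i)\big)
+\frac{\eta^2}{2}\sum_iq_t(i)\hy_t(i)^2~.
\end{align*}
For the first logarithm we used $\log z\le z-1$ and $e^{-z}\le1-z+z^2/2$ for
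$z\ge0$, and for the second we used Jensen's inequality. On the other hand,
every arm $a$ satisfies
\[
\log\frac{W_{T+1}}{W_1}\ge-\log K-\eta\sum_t\big(h_t(a)+\hy_t(a)\big)~.
\]
Given the past, $h_t+\hy_t$ has mean $x_t$, and $\sum_iq_t(i)\hy_t(i)^2$ has
mean at most $\|y_t\|^2$. Summing the first display over $t$, comparing with the
second, and taking expectations proves the lemma.
\end{proof}

By \eqref{eq:expected}, it suffices to apply the lemma to $x_t=\tbloss_t$. For
Corollary~\ref{cor:standard}, take $h_t=0$. The ranges in \thmref{thm:reduc}
give
\[
\|\tbloss_t\|_2^2\le8K\epsilon_t(j_t)^2+8\sum_{i\in G_t}\epsilon_t(i)^2
\qquad\text{and}\qquad
\|\tbloss_t\|_\infty\le4\max_i\epsilon_t(i)~.
\]
For Corollary~\ref{cor:sharp}, take
$h_t(i)=\min\{m_t(i)-\epsilon_t(i),\,u_t\}-b_t$. Then
$0\le y_t(i)\le2\epsilon_t(i)$ for good arms and $y_t(i)=0$ for bad arms, so
$\|y_t\|_2^2\le4\sum_{i\in G_t}\epsilon_t(i)^2$. \qed

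\section{Proof of \thmref{thm:lower}}

Assume $m>0$, as otherwise the claim is trivial. With bandit feedback, discard
one arm with the smallest $\epsilon(i)$, and let $V$ consist of the remaining
arms with $\epsilon(i)>0$. With full information, let $V$ consist of one arm
with the largest $\epsilon(i)$. In either model, $V$ is nonempty, some arm lies
outside $V$, and each round reveals the loss of at most one arm of $V$. The sum
$S=\sum_{i\in V}\epsilon(i)^2$ is at least $\frac12\sum_i\epsilon(i)^2$ in the
first model and equals $\max_i\epsilon(i)^2$ in the second. Since
$17\sqrt2<25$, it suffices to force expected regret $\sqrt{ST}/17$.

Let $\Delta=\frac12\sqrt{S/T}$. By hypothesis, $\Delta\le\epsilon(i)/2$ for all
$i\in V$. In environment $P$, arms outside $V$ always have loss $m$. For
$i\in V$, the loss $\ell_t(i)$ takes the two values $m\pm\epsilon(i)$ and has
mean $m+\Delta$, independently over arms and rounds. Let $n_i$ be the expected
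number of rounds, under $P$, in which the loss of arm $i$ is revealed. As
$\sum_{i\in V}n_i\le T$, some $j\in V$ has $n_j\le T\epsilon(j)^2/S$.
Environment $Q$ is the same as $P$, except that arm $j$ has mean $m-\Delta$.

Let $R$ be the learner's largest expected regret over the finitely many loss
sequences that these environments can generate, and let $X$ be the fraction of
rounds in which $j$ is played. Note that $I_t$ is independent of $\bloss_t$.
Comparing with an arm outside $V$ under $P$, and with arm $j$ under $Q$, we get
\begin{equation}\label{eq:two}
R\ge\Delta T\,\E_P[X]\qquad\text{and}\qquad R\ge\Delta T\,\E_Q[1-X]~.
\end{equation}

Write $P(\tau)$ and $Q(\tau)$ for the probabilities of a transcript $\tau$ of
plays and observations. They have the same finite support, and all factors in
their ratio cancel except those from the revealed losses of arm $j$. With
$\delta=\Delta/\epsilon(j)\le\frac12$, each such loss $m\pm\epsilon(j)$
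contributes $\pm\log\frac{1+\delta}{1-\delta}$ to
$\log\frac{P(\tau)}{Q(\tau)}$. Under $P$, the sign has mean $\delta$ and is
independent of whether it is revealed. Since
$\log\frac{1+\delta}{1-\delta}=\int_0^\delta\frac{2\,ds}{1-s^2}\le3\delta$,
\[
\E_P\left[\log\frac{P(\tau)}{Q(\tau)}\right]
=n_j\,\delta\log\frac{1+\delta}{1-\delta}
\le\frac{3T\Delta^2}{S}=\frac34~.
\]
Now apply, in order, Jensen's inequality, the bound $1\le\sqrt X+\sqrt{1-X}$,
Cauchy--Schwarz, and \eqref{eq:two}:
\begin{align*}
e^{-3/8}\le\E_P\sqrt{\frac{Q(\tau)}{P(\tau)}}
&\le\sum_\tau\sqrt{P(\tau)Q(\tau)}\,\Big(\sqrt{X(\tau)}+\sqrt{1-X(\tau)}\Big)\\
&\le\sqrt{\E_P[X]}+\sqrt{\E_Q[1-X]}~\le~2\sqrt{\frac{R}{\Delta T}}~.
\end{align*}
Hence $R\ge\sqrt{ST}/(8e^{3/4})\ge\sqrt{ST}/17$. \qed

\end{document}
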